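# Technical Note: The Minimax Rate for Debiasing In-Sample Performance in the Small-Data, Large-Scale Optimization Regime

Claude

*Autonomous unpublished manuscript*

Gupta, Huang, and Rusmevichientong bound the uniform error of the Stein correction by $\tilde O(V^{1/3}n^{2/3})$ for linear programs with $n$ variables and policy classes of VC dimension $V$. Under the same hypotheses, we give a correction with error $O(\sqrt{Vn\log(en/V)})$ and prove that no estimator does better. Our upper and lower bounds agree up to a universal constant for every vector of noise variances and every small failure probability. We also find the exact rate for policies that switch at most $k$ times, and we extend the near-$\sqrt{Vn}$ rate to infinitely divisible noise.

## 1. Introduction

When each objective coefficient of a large linear program is observed once with noise, the in-sample value of a data-driven solution can have bias of order $n$. Gupta and Rusmevichientong (2021) remove most of this bias with a finite-difference version of Stein's identity. A technical note of Gupta, Huang, and Rusmevichientong, henceforth GHR, extends that guarantee to general policy classes by taking a supremum over dual variables. The resulting error bound grows like $n^{2/3}$.

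Faster rates are known in a related setting. Chen, Lei, Sudijono, Sun, and Xie (2025) smooth Stein's identity with a sinc kernel to evaluate separable threshold rules. In our scaling, they obtain the optimal error $\sqrt n(\log n)^{1/4}$ for one fixed rule. Over a class of such rules they obtain regret $\tilde O(\sqrt n)$, which is optimal up to logarithmic factors.

This note determines the optimal *uniform* error, logarithms included, in the full setting of GHR. There, decisions are coupled by constraints and may depend on the data in a non-monotone way. With unit variances and $L=\log(en/V)$, the minimax error is of order

$$\sqrt{Vn}\,L^{1/2}\quad\text{for general policies},\qquad \sqrt{Vn}\,L^{1/4}\sqrt{\log(eL)}\quad\text{for monotone policies}.$$

A single estimator attains both rates.

We keep GHR's supremum over dual variables and, like Chen et al., aim to differentiate exactly at low frequencies. To do so we use a classical formula of Boas (1937), which amounts to an alternating combination of GHR's corrections. Its bias is exponentially small. It evaluates the policy only at shifted data points, with summable weights, so it inherits the VC structure of the class with no further logarithmic loss. The lower bounds use oscillating perturbations of a Gaussian prior, in the spirit of Kim (2014), paired with policies that oscillate at the same frequency.

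## 2. Model Setup and Main Results

We use the model of GHR. The vector $\boldsymbol\mu\in\mathbb R^n$, $n\ge2$, is fixed and unknown. We observe independent $Z_j\sim\mathcal N(\mu_j,\sigma_j^2)$ and fixed covariates $\boldsymbol W_j\in\mathcal W$. The precisions $\nu_j=\sigma_j^{-2}$ are known, and $\nu_{\min}$ is the smallest of them. Each $f$ in a class $\mathcal F$ defines a policy

$$\boldsymbol x(f,\boldsymbol Z)\in\arg\max\Big\{\sum_{j=1}^n f(Z_j,\boldsymbol W_j)x_j\ :\ \boldsymbol x\in[0,1]^n,\ \sum_{j=1}^n\boldsymbol A_jx_j\le\boldsymbol b\Big\},\tag{1}$$

where $\boldsymbol A_j,\boldsymbol b\in\mathbb R^m$, $m\ge1$, and the problem is feasible. Let $\boldsymbol\lambda(f,\boldsymbol Z)\in\mathbb R^m_+$ be an optimal dual vector for the $m$ constraints, and put

$$x_j(f,z,\boldsymbol\lambda)=\mathbb I\{f(z,\boldsymbol W_j)\ge\boldsymbol A_j^\top\boldsymbol\lambda\}.$$

The target is the out-of-sample performance $v(f)=\boldsymbol\mu^\top\boldsymbol x(f,\boldsymbol Z)$. The uniform error of an estimator $\tilde v$ is

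$$\operatorname{Err}(\tilde v)=\sup_{f\in\mathcal F}|\tilde v(f)-v(f)|.$$

As usual, all functions and suprema are assumed measurable.

For a bounded $g:\mathbb R\to\mathbb R$ and a frequency $K>0$, Boas's operator is

$$D_Kg(y)=K\sum_{\ell\in\mathbb Z}w_\ell\;g\Big(y+\frac{(2\ell+1)\pi}{2K}\Big),\qquad w_\ell=\frac{4(-1)^\ell}{\pi^2(2\ell+1)^2}.\tag{2}$$

We set $D_0g=0$. The weights satisfy $\sum_\ell|w_\ell|=1$ and $w_{-\ell-1}=-w_\ell$.

Write $Y_j=Z_j/\sigma_j$ and $g_j^{f,\boldsymbol\lambda}(y)=x_j(f,\sigma_jy,\boldsymbol\lambda)$. Given frequencies $K_1,\dots,K_n\ge0$, our estimator is

$$\hat v(f)=\boldsymbol Z^\top\boldsymbol x(f,\boldsymbol Z)-B^\star(f,\boldsymbol Z,\boldsymbol\lambda(f,\boldsymbol Z)),\qquad B^\star(f,\boldsymbol Z,\boldsymbol\lambda)=\sum_{j=1}^n\sigma_jD_{K_j}g_j^{f,\boldsymbol\lambda}(Y_j).\tag{3}$$

If every $K_j$ equals $\pi/(2h)$, and $B_h$ denotes GHR's correction with step $h$, then

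$$B^\star=\frac4\pi\Big(B_h-\frac13B_{3h}+\frac15B_{5h}-\cdots\Big).$$

Computing $B^\star$ does not require solving (1) again. Keeping only the terms with $|\ell|\le n$ changes it by $O(n^{-1}\sum_j\sigma_jK_j)$, which affects none of our bounds.

### 2.1. Main Results

**Assumption 1 (VC Dimension).** *The class $\mathcal R(\mathcal F)$ of maps $(z,\boldsymbol W,\boldsymbol A)\mapsto\mathbb I\{f(z,\boldsymbol W)\ge\boldsymbol A^\top\boldsymbol\lambda\}$, with $f\in\mathcal F$ and $\boldsymbol\lambda\in\mathbb R^m_+$, has VC dimension at most $V$.*

**Assumption 2 (Few Ties).** *Almost surely, for every $f\in\mathcal F$, at most $m$ indices $j$ satisfy $f(Z_j,\boldsymbol W_j)=\boldsymbol A_j^\top\boldsymbol\lambda(f,\boldsymbol Z)$.*

Assumption 1 is GHR's first assumption. The proof of their Lemma 1 derives our Assumption 2 from either of their non-degeneracy conditions. The hypotheses of either of their theorems therefore imply ours.

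Let $\psi(a)=a\sqrt{\log(e/a)}$ on $[0,1]$, with $\psi(0)=0$. For $s>0$, define

$$\Gamma(s)=\max\Big\{\sum_{j=1}^n\sigma_j\psi(a_j)\ :\ \boldsymbol a\in[0,1]^n,\ \sum_{j=1}^na_j^2\le s\Big\}.\tag{4}$$

This is a concave program that does not involve the data. Throughout, $c$ and $C$ denote positive universal constants, and $t=\log(2/\epsilon)$.

**Theorem 1 (Uniform Error of the New Correction).** *Suppose Assumptions 1 and 2 hold, and let $0<\epsilon<1$. For any $\boldsymbol\mu$ and any frequencies, with probability at least $1-\epsilon$,*

$$\operatorname{Err}(\hat v)\le C\Big(\sum_j\sigma_je^{-K_j^2/4}+\sqrt{(V+t)\textstyle\sum_j\sigma_j^2K_j^2}+\sqrt t\,\|\boldsymbol\sigma\|_2\Big).\tag{5}$$

*If $K_j=2\sqrt{\log(1/a_j)}$, where $\boldsymbol a$ attains $\Gamma(V+t)$, then with the same probability*

$$\operatorname{Err}(\hat v)\le C\,\mathcal E^\star,\qquad\text{where }\ \mathcal E^\star=\Gamma(V+t)+\sqrt t\,\|\boldsymbol\sigma\|_2.\tag{6}$$

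For an explicit form, suppose $s=V+t\le n$. The Cauchy–Schwarz and Jensen inequalities give $\Gamma(s)\le\|\boldsymbol\sigma\|_2\sqrt{s\log(en/s)}$, so

$$\mathcal E^\star\le2\sqrt{\frac{(V+t)\,n}{\nu_{\min}}\log\frac{en}{V+t}}.\tag{7}$$

When all variances are equal, $\Gamma(s)=n\sigma_1\psi(\sqrt{s/n})$, and the two sides of (7) have the same order.

**Corollary 1 (Regret).** *With the frequencies used in (6), any maximizer $\hat f$ of $\hat v$ satisfies $\sup_fv(f)-v(\hat f)\le C\mathcal E^\star$ with probability at least $1-\epsilon$.*

*Proof.* The regret of a maximizer of any estimator $\tilde v$ is at most $2\operatorname{Err}(\tilde v)$. □

Neither bound can be improved, whatever the variances.

**Theorem 2 (Matching Lower Bound).** *Fix any $\boldsymbol\sigma\in(0,\infty)^n$, $V\ge10$ and $0<\epsilon\le1/200$. There is an instance satisfying Assumptions 1 and 2 such that every estimator $\tilde v$ and every data-driven choice $\tilde f\in\mathcal F$ obey*

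$$\sup_{\boldsymbol\mu}\mathbb P\big(\operatorname{Err}(\tilde v)\ge c\,\mathcal E^\star\big)>\epsilon,\qquad\sup_{\boldsymbol\mu}\mathbb P\Big(\sup_fv(f)-v(\tilde f)\ge c\,\mathcal E^\star\Big)>\epsilon.$$

The hard policies in Theorem 2 oscillate. The next result measures exactly how much is gained by limiting oscillation.

**Assumption 3 (At Most $k$ Switches).** *For an integer $k\ge1$ and all $j$, $f$ and $\boldsymbol\lambda$, the function $z\mapsto x_j(f,z,\boldsymbol\lambda)$ changes value at most $k$ times.*

**Theorem 3 (Exact Rate with $k$ Switches).** *Let $V\le n$, $K=\sqrt{2\log(en/V)}$, $\bar k=\min\{k,K\}$, and*

$$\mathcal E_k=\sqrt{\frac{Vn}{\nu_{\min}}\;\bar kK\log\frac{eK}{\bar k}}.$$

*(a) Under Assumptions 1–3, the estimator (3) with all $K_j=K$ satisfies $\mathbb E\operatorname{Err}(\hat v)\le C\mathcal E_k$ for every $\boldsymbol\mu$.*

*(b) If $V\ge10$ and the variances are equal, there is an instance satisfying Assumptions 1–3 on which every estimator has $\sup_{\boldsymbol\mu}\mathbb E\operatorname{Err}(\tilde v)\ge c\,\mathcal E_k$. For $k=1$, its decisions are nondecreasing in $z$.*

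The estimator in (a) does not need to know $k$. Our last result relaxes the Gaussian assumption.

**Theorem 4 (Infinitely Divisible Noise).** *Suppose instead that the $Z_j-\mu_j$ are independent, with known infinitely divisible laws of mean zero and variances $\sigma_j^2$. Under Assumptions 1 and 2 with $V\le n$, there is an estimator such that, for every $\boldsymbol\mu$,*

$$\mathbb E\operatorname{Err}(\tilde v)\le C\|\boldsymbol\sigma\|_2\sqrt V\log^{3/2}(en/V).$$

This covers Laplace, logistic, centered gamma and finite-variance Student noise. We do not claim that the exponent $3/2$ is optimal. Section 6 shows that some restriction on the noise law is necessary.

## 3. Proof of Theorem 1

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when also $b\lesssim a$. Let $\xi_j=(Z_j-\mu_j)/\sigma_j$, and let $\varphi$ be the standard normal density. Let $\mathcal G$ be the set of tuples $g=(g_j^{f,\boldsymbol\lambda})_{j\le n}$ with $f\in\mathcal F$ and $\boldsymbol\lambda\in\mathbb R^m_+$. Standard inequalities invoked by name can be found in Wainwright (2019).

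*Proof of Theorem 1.* First note that $m\le V$. Indeed, fix $f$, $z$ and $\boldsymbol W$. Varying $\boldsymbol\lambda$ shatters the $m$ points $(z,\boldsymbol W,\boldsymbol e_i)$ if $f(z,\boldsymbol W)\ge0$, and the points $(z,\boldsymbol W,-\boldsymbol e_i)$ otherwise.

Let $\bar\xi_j$ be the projection of $\xi_j$ onto $[-K_j,K_j]$, and define

$$\beta=\sum_j\sigma_je^{-K_j^2/4},\qquad S^2=\sum_j\sigma_j^2K_j^2,\qquad R=\sum_j\sigma_j(|\xi_j|-K_j)^+,$$

$$X_j(g)=\sigma_j\big(\bar\xi_j\,g_j(Y_j)-D_{K_j}g_j(Y_j)\big).$$

We have $\hat v(f)-v(f)=\sum_j\sigma_j\xi_jx_j(f,\boldsymbol Z)-B^\star$. Replacing each $\xi_j$ by $\bar\xi_j$ changes this by at most $R$.

By complementary slackness and Assumption 2, $x_j(f,\boldsymbol Z)=x_j(f,Z_j,\boldsymbol\lambda(f,\boldsymbol Z))$ for all but at most $m$ indices. By Cauchy–Schwarz, making this replacement at every index costs at most a further $\sqrt m\,S$. Taking the supremum over $\boldsymbol\lambda$, as GHR do, gives

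$$\operatorname{Err}(\hat v)\le R+\sqrt V\,S+\sup_{g\in\mathcal G}\Big|\sum_j\mathbb EX_j(g)\Big|+\sup_{g\in\mathcal G}\Big|\sum_j\big(X_j(g)-\mathbb EX_j(g)\big)\Big|.\tag{8}$$

Since $\mathbb E(|\xi_j|-K_j)^+\le2\varphi(K_j)\le e^{-K_j^2/2}$, we have $\mathbb ER\le\beta$. Moreover, $R$ is a $\|\boldsymbol\sigma\|_2$-Lipschitz function of $\boldsymbol\xi$. Gaussian concentration gives $R\le\beta+\sqrt{2t}\,\|\boldsymbol\sigma\|_2$ with probability at least $1-\epsilon/2$.

By Lemma 1 below, the third term of (8) is at most $\mathbb ER+C\beta\lesssim\beta$.

For the last term, discard the indices with $K_j=0$, for which $X_j=0$, and expand $D_{K_j}$ using (2). Apply Lemma 2 below to the class $\mathcal R(\mathcal F)$ as follows:

- once with multipliers $\sigma_j\bar\xi_j$ and points $(Z_j,\boldsymbol W_j,\boldsymbol A_j)$;
- once for each $\ell$, with multipliers $\sigma_jK_j$ and points $\big(Z_j+\sigma_j(2\ell+1)\pi/(2K_j),\boldsymbol W_j,\boldsymbol A_j\big)$.

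Each application gives a bound $C\sqrt V\,S$. Because $\sum_\ell|w_\ell|=1$, the last term of (8) has expectation $\lesssim\sqrt V\,S$. Since $|X_j(g)|\le2\sigma_jK_j$, the bounded differences inequality bounds it by $C\sqrt{V+t}\,S$ with probability at least $1-\epsilon/2$. This proves (5), and (6) follows from Lemma 3. □

It remains to prove the three lemmas. The first replaces the $O(h^2)$ bias of a central difference by an exponentially small one.

**Lemma 1 (Bias).** *For $\xi\sim\mathcal N(0,1)$, $u\in\mathbb R$, $K\ge0$ and any $g$ with $|g|\le1$,*

$$\big|\mathbb E[\xi g(u+\xi)-D_Kg(u+\xi)]\big|\lesssim e^{-K^2/4}.$$

*Proof.* The case $K=0$ is immediate. For $K>0$, the antisymmetry of the weights shows that the expectation equals $-\int g(u+y)r(y)\,dy$, where $r=\varphi'-D_K\varphi$. It therefore suffices to bound $\|r\|_1$.

The Fourier transform $\hat r(\omega)=\int e^{-i\omega y}r(y)\,dy$ equals $i(\omega-\tau(\omega))e^{-\omega^2/2}$, where

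$$\tau(\omega)=\frac{8K}{\pi^2}\sum_{\ell\ge0}\frac{(-1)^\ell}{(2\ell+1)^2}\sin\frac{(2\ell+1)\pi\omega}{2K}.$$

This is the Fourier series of the triangle wave of period $4K$. It is 1-Lipschitz and equals $\omega$ on $[-K,K]$. Hence $\hat r$ is Lipschitz and vanishes on $[-K,K]$, and both $|\hat r|$ and $|\hat r'|$ are at most $2(1+\omega^2)e^{-\omega^2/2}$ almost everywhere. By Cauchy–Schwarz and Plancherel,

$$\|r\|_1^2\le\pi\int(1+y^2)r(y)^2dy=\frac12\int\big(|\hat r|^2+|\hat r'|^2\big)\le4\int_{|\omega|>K}(1+\omega^2)^2e^{-\omega^2}d\omega\lesssim e^{-K^2/2}.\qquad\square$$

The second lemma is standard. It rests on the bound of Haussler (1995): for a binary class $\mathcal H$ of VC dimension at most $V\ge1$ and any probability measure $Q$, the covering numbers satisfy

$$\log N(\eta,\mathcal H,L_2(Q))\lesssim V\log(e/\eta),\qquad0<\eta\le1.\tag{9}$$

**Lemma 2 (Weighted VC Sums).** *Let $\mathcal H$ be as above. Let $(c_j,p_j)$, $j\le n$, be independent pairs, each consisting of a real multiplier and a point in the domain of $\mathcal H$. Then*

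$$\mathbb E\sup_{H\in\mathcal H}\Big|\sum_j\big(c_jH(p_j)-\mathbb E[c_jH(p_j)]\big)\Big|\lesssim\sqrt{V\textstyle\sum_j\mathbb Ec_j^2}.$$

*Proof.* Symmetrize and condition on the pairs. Apply Dudley's bound and (9), with $Q$ placing mass $c_j^2/\|\boldsymbol c\|_2^2$ at $p_j$. The conditional expectation is $\lesssim\sqrt V\|\boldsymbol c\|_2$, and Jensen's inequality finishes the proof. □

**Lemma 3 (Choice of Frequencies).** *A maximizer $\boldsymbol a$ in (4) has positive coordinates, and $K_j=2\sqrt{\log(1/a_j)}$ gives $\beta\le\Gamma(s)$ and $sS^2\le8\Gamma(s)^2$. Also, $\Gamma(\alpha s)\le\sqrt\alpha\,\Gamma(s)$ for $\alpha\ge1$.*

*Proof.* With $l(a)=\sqrt{\log(e/a)}\ge1$, we have $\psi'=l-1/(2l)\in[l/2,l]$. Thus $\psi$ is concave and $\psi'(0+)=\infty$, which forces $a_j>0$. Concavity also gives $\psi(a/\sqrt\alpha)\ge\psi(a)/\sqrt\alpha$, which proves the last claim. Next, $\beta=\sum_j\sigma_ja_j\le\Gamma(s)$.

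The KKT conditions provide $\rho\ge0$ such that $\rho s=\rho\sum_ja_j^2$ and $\rho a_j\le\sigma_j\psi'(a_j)$, with equality in the latter when $a_j<1$. Therefore

$$\rho s\le\sum_j\sigma_ja_jl(a_j)=\Gamma(s).$$

If $a_j=1$ then $K_j=0$. Otherwise $K_j\le2l(a_j)$ and $\sigma_jl(a_j)\le2\rho a_j$. Hence $S^2\le8\rho\sum_j\sigma_ja_jl(a_j)=8\rho\,\Gamma(s)$, and multiplying by $s$ completes the proof. □

## 4. Proof of Theorem 2

Both of our lower bounds use instances of the following form. Take $m=1$, $A_j=j$, $b=n^2$ and $\boldsymbol W_j=(\nu_j,j)$, and let $\mathcal W$ consist of these $n$ covariates. Let $\mathcal F$ be a finite class of $\{\pm1\}$-valued functions with VC dimension at most $d=\lfloor V/10\rfloor$.

The constraint is always slack, so $\lambda(f,\boldsymbol Z)=0$ and $x_j(f,\boldsymbol Z)=(1+f(Z_j,\boldsymbol W_j))/2$. There are no ties. Thus Assumption 2 holds, as does GHR's dual non-degeneracy condition.

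To check Assumption 1, take any $10d$ points. By Sauer's lemma, $\mathcal F$ has at most $(10e)^d$ restrictions to them. For a fixed restriction, each label in $\mathcal R(\mathcal F)$ is monotone in $\lambda$, so varying $\lambda$ produces at most $10d+1$ labelings. Since $(10d+1)(10e)^d<2^{10d}$, the points are not shattered.

We also need a Gaussian calculation. Let $\mathbb E_0$ refer to independent standard normals $U$ and $\xi$, and let $p_0$ be the density of $Y=U+\xi$. Given $Y$, we have $U\sim\mathcal N(Y/2,1/2)$, so

$$\begin{aligned}\mathbb E_0[\sin(2\omega U)\mid Y]&=e^{-\omega^2}\sin(\omega Y),\\ \mathbb E_0[U\sin(2\omega U)\mid Y]&=e^{-\omega^2}\big(\omega\cos(\omega Y)+\tfrac Y2\sin(\omega Y)\big).\end{aligned}\tag{10}$$

*Proof of Theorem 2.* By the proof of Corollary 1, it suffices to treat regret. It also suffices to prove the probability bound with $\boldsymbol\mu$ drawn from a prior.

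Partition the indices into at most $d$ blocks $J_r$, to be chosen below. On each block, take the functions $\zeta_j$, the statistic $T_r$, the level $\Delta_r$ and the prior supplied by Lemma 4 below, with different blocks independent. For each sign vector $\boldsymbol\eta$, let $f_{\boldsymbol\eta}(z,\boldsymbol W_j)=\eta_r\zeta_j(z/\sigma_j)$ for $j\in J_r$. This class has at most $2^d$ members, and

$$v(f_{\boldsymbol\eta})=\tfrac12\sum_j\mu_j+\tfrac12\sum_r\eta_rT_r.$$

The regret of a choice $\tilde{\boldsymbol\eta}$ is therefore

$$\tfrac12\sum_r\big(|T_r|-\tilde\eta_rT_r\big)\ \ge\ \sum_r\Delta_r\,\mathbb I\{\tilde\eta_rT_r\le-\Delta_r\}.\tag{11}$$

Lemma 4 applies to each $\tilde\eta_r$, because the data from other blocks act as independent randomness. We consider two partitions.

*Many blocks.* Let $\boldsymbol a$ attain $\Gamma(d)$. Scan the indices, closing a block as soon as its sum of $a_j^2$ reaches 1. This yields at most $d$ blocks, each with sum at most 2. Apply Lemma 4 with $u=2$, and put $p=e^{-2}/8$ and $\Delta=\sum_r\Delta_r\gtrsim\Gamma(d)$. The right side of (11) lies in $[0,\Delta]$ and has mean at least $p\Delta$. It is therefore at least $p\Delta/2$ with probability at least $p/2>1/200$.

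*One block.* Let $\boldsymbol a$ attain $\Gamma(t/2)$, and apply Lemma 4 to all indices with $u=t/2\ge1$. The regret is $\gtrsim\Gamma(t/2)+\sqrt t\,\|\boldsymbol\sigma\|_2$ with probability at least $\sqrt{\epsilon/2}/8>\epsilon$.

Since $V+t\le21\max\{d,t/2\}$, Lemma 3 gives $\Gamma(V+t)\lesssim\max\{\Gamma(d),\Gamma(t/2)\}$. One of the two instances thus has the required property. □

**Lemma 4 (A Hard Block).** *Let $J$ be a nonempty set of indices, let $u\ge1$, and let $a_j\in(0,1]$ satisfy $\sum_{j\in J}a_j^2\le u$. Put*

$$G_1=\sum_{j\in J}\sigma_j\psi(a_j),\qquad G_2=\sqrt u\,\|\boldsymbol\sigma_J\|_2,\qquad\Delta=c\,(G_1+G_2).$$

*There are functions $\zeta_j:\mathbb R\to\{\pm1\}$ and a prior on $\boldsymbol\mu_J$ with the following property. For $T=\sum_{j\in J}\mu_j\zeta_j(Y_j)$, every sign $\tilde\eta$ computed from $\boldsymbol Z_J$ and independent randomness satisfies $\mathbb P(\tilde\eta T\le-\Delta)\ge e^{-u}/8$.*

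*Proof.* The prior first draws a uniform sign $\theta$. In both constructions below, the laws of $\boldsymbol Z_J$ given $\theta=1$ and given $\theta=-1$ have Kullback–Leibler divergence at most $u$. The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) then gives

$$\mathbb P(\tilde\eta=-\theta)\ge e^{-u}/4.\tag{12}$$

*Constant construction.* Let $\zeta_j\equiv1$ and $\mu_j=\theta\sqrt{u/2}\,\sigma_j^2/\|\boldsymbol\sigma_J\|_2$. The divergence equals $u$, and $T=\theta G_2/\sqrt2$.

*Oscillating construction.* Let $\omega_j=\sqrt{9+\log(1/a_j)}$ and $\delta_j=e^{-\omega_j^2}=e^{-9}a_j$. Let $\zeta_j(y)=\operatorname{sign}\cos(\omega_jy)$, with $\operatorname{sign}0=1$. Given $\theta$, put $\mu_j=\sigma_jU_j$, where the $U_j$ are independent with densities $\varphi(x)(1+\theta\sin(2\omega_jx))$.

By (10), $Y_j$ has density $p_0(y)(1+\theta\delta_j\sin(\omega_jy))$. Bounding each coordinate's divergence by its $\chi^2$-divergence gives a total of at most $\sum_j4\delta_j^2/(1-\delta_j)\le u$.

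Since $\zeta_j$ is even, $\mathbb E_0[U\zeta_j(Y)]=0$. The second identity in (10) then gives

$$\mathbb E[\theta U_j\zeta_j(Y_j)\mid\theta]\ge\delta_j\big(\omega_j\mathbb E_0|\cos(\omega_jY)|-\tfrac12\mathbb E_0|Y|\big)\ge\delta_j\Big(\frac{\omega_j}2-\frac1{\sqrt\pi}\Big)\ge\frac{\delta_j\omega_j}4.$$

Here we used $\mathbb E_0\cos^2(\omega_jY)\ge1/2$ and $\omega_j\ge3$. Hence $\mathbb E[\theta T\mid\theta]\ge c_1G_1$ with $c_1=e^{-9}/4$.

Given $\theta$, the variables $U_j\zeta_j(Y_j)$ are independent. They are sub-Gaussian with a universal constant, because $U_j$ has density at most $2\varphi$. As $u\ge1$, there is a universal $C_1$ such that

$$\mathbb P(\theta T<c_1G_1-C_1G_2)\le e^{-u}/8.$$

If $c_1G_1\ge2C_1G_2$, use the oscillating construction. The last display and (12) give $\tilde\eta T\le-c_1G_1/2$ with probability at least $e^{-u}/8$. Otherwise $G_2\gtrsim G_1+G_2$, and the constant construction suffices. □

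## 5. Proof of Theorem 3

Rescale so that $\nu_{\min}=1$, and put $p=\bar k/K\in[1/K,1]$. Then $\mathcal E_k=K\sqrt{Vnp\log(e/p)}\ge\sqrt{Vn}$.

*Proof of (a).* Decompose the error as in (8), but without truncating $\xi_j$. Three of the resulting terms have expectation $\lesssim\sqrt{Vn}$:

- The tied indices contribute at most $mK+\sum_j(|\xi_j|-K)^+$, whose mean is at most $VK+V$.
- The bias is $\lesssim ne^{-K^2/4}$, by Lemma 1.
- The centered supremum of $\sum_j\sigma_j\xi_jg_j(Y_j)$ is bounded by Lemma 2.

It remains to bound the centered supremum of $\sum_j\sigma_jD_Kg_j(Y_j)$.

Let $h=\pi/(2K)$ and $\bar w_\ell=\sum_{i\ge\ell}w_i=-\sum_{i<\ell}w_i$. The alternating series bound gives $|\bar w_\ell|\le|w_\ell|$, so $\sum_\ell|\bar w_\ell|\le1$. Summation by parts yields

$$D_Kg_j(Y_j)=K\sum_\ell\bar w_\ell\,d_{j\ell}(g),\qquad d_{j\ell}(g)=g_j(Y_j+(2\ell+1)h)-g_j(Y_j+(2\ell-1)h).$$

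Fix $\ell$. The variable $d_{j\ell}(g)\in\{-1,0,1\}$ vanishes unless $Y_j+2\ell h$ is within $h$ of one of at most $k$ switching points. Hence $\mathbb E|d_{j\ell}(g)|\le\min\{1,2hk/\sqrt{2\pi}\}\le2p$.

With independent uniform signs $\varepsilon_j$, define

$$\mathfrak R=\mathbb E\sup_{g\in\mathcal G}\Big|\sum_j\varepsilon_jd_{j\ell}(g)\Big|,\qquad\hat p=\sup_{g\in\mathcal G}\frac1n\sum_j|d_{j\ell}(g)|.$$

Symmetrization and contraction give $\mathbb E\hat p\le2p+4\mathfrak R/n$. They also bound the expected centered supremum of $\sum_j\sigma_jd_{j\ell}(g)$ by $2\mathfrak R$.

Each vector $(d_{j\ell}(g))_j$ is a difference of two label vectors of $\mathcal R(\mathcal F)$. These vectors therefore satisfy (9) in the normalized Euclidean norm, in which their length is at most $\sqrt{\hat p}$. Dudley's bound, Jensen's inequality and the tangent inequality $x\log(e/x)\le p+x\log(1/p)$ give

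$$\mathfrak R^2\lesssim Vn\,\mathbb E[\hat p\log(e/\hat p)]\lesssim V\log(e/p)\,(np+\mathfrak R).$$

Thus $\mathfrak R\lesssim\sqrt{Vnp\log(e/p)}+V\log(e/p)$. The first term dominates up to a constant, since $p^{-1}\log(e/p)\le K\log(eK)\lesssim n/V$. Multiplying by $K|\bar w_\ell|$ and summing over $\ell$ proves (a). □

*Proof of (b).* Use an instance of the form in Section 4, with $d$ blocks $J_r$ of size $N=\lfloor n/d\rfloor\ge10$. On leftover indices set $f=-1$ and $\mu_j=0$. Let $\Omega=\frac12\sqrt{\log N}$, so that $\Omega\asymp K$ and $d\sqrt N\asymp\sqrt{Vn}$. Let $\Omega_0\ge4$ be a universal constant, chosen at the end.

If $\Omega\le\Omega_0$, then $\mathcal E_k\asymp d\sqrt N$. Use the constant construction of Lemma 4 on each block, with $u=1$. By (11) and (12), the expected regret, and hence the expected uniform error, is $\gtrsim d\sqrt N$.

Now suppose $\Omega>\Omega_0$. Put $k'=\min\{k,\lfloor\Omega/4\rfloor\}$ and $M=\lfloor\Omega/k'\rfloor\ge4$. Then $k'\asymp\bar k$ and $\log M\asymp\log(eK/\bar k)$.

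*Policies.* For $1\le i\le M$ and $1\le l\le k'$, define

$$y_{il}=\frac{\pi((i-1)k'+l)}\Omega\in(0,\pi],\qquad\gamma_i(y)=\sum_{l=1}^{k'}(-1)^{l-1}\mathbb I\{y\ge y_{il}\}.$$

Each $\gamma_i$ is binary and switches $k'$ times. The sets $\{\gamma_i=1\}$ are disjoint when $k'$ is even and nested when $k'$ is odd, so they shatter no two points. For $\boldsymbol i\in\{1,\dots,M\}^d$, let $f_{\boldsymbol i}=2\gamma_{i_r}-1$ on block $J_r$. This class has VC dimension at most $d$.

*Priors.* Define

$$\alpha_i(\omega)=\frac2\Omega\sum_{l=1}^{k'}(-1)^{l-1}\sin(\omega y_{il}),\qquad q_i(y)=\int_0^\Omega\alpha_i(\omega)\sin(\omega y)\,d\omega.$$

Orthogonality of the sines on $[0,\Omega]$ and Plancherel's identity give

$$q_i(y_{i'l})=(-1)^{l-1}\mathbb I\{i=i'\},\qquad\int_{\mathbb R}q_i^2=\frac{2\pi k'}\Omega.\tag{13}$$

Set $\delta=\sqrt{\Omega\log M/(8Nk')}$ and

$$\varphi_i(x)=\varphi(x)\Big(1+\delta\int_0^\Omega\alpha_i(\omega)e^{\omega^2}\sin(2\omega x)\,d\omega\Big).$$

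The perturbation is odd. Since $k'\log M\le\Omega$ and $\sqrt N=e^{2\Omega^2}$, its size is at most $2k'\delta e^{\Omega^2}\le\Omega e^{-\Omega^2}\le1$. Hence $\varphi_i$ is a density. Draw $\theta_1,\dots,\theta_d$ independently and uniformly from $\{1,\dots,M\}$, and then draw the means in $J_r$ independently from $\varphi_{\theta_r}$.

By (10), an observation under $\varphi_i$ has density $p_i=p_0(1+\delta q_i)$. By (13) and $p_0\le1/(2\sqrt\pi)$,

$$\operatorname{KL}(p_i^{\otimes N}\,\|\,p_0^{\otimes N})\le N\delta^2\int q_i^2p_0\le\tfrac14\log M.$$

By Fano's inequality, any estimate of $\theta_r$ is wrong with probability at least $1-\frac14-\frac{\log2}{\log M}\ge\frac14$.

*Separation.* Write $\mathbb E_i$ for expectation under $\varphi_i$. Integrating first over the noise gives $\mathbb E_i[\xi\,\mathbb I\{Y\ge y\}]=p_i(y)$, and likewise for $i=0$. By (13),

$$\mathbb E_i[\xi\gamma_{i'}(Y)]-\mathbb E_0[\xi\gamma_{i'}(Y)]=\mathbb I\{i=i'\}\,\delta\sum_lp_0(y_{il}),\tag{14}$$

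and the last sum is at least $k'p_0(\pi)$. Define

$$Q(\boldsymbol i)=\sum_r\sum_{j\in J_r}\big(\xi_j\gamma_{i_r}(Y_j)-\mathbb E_0[\xi\gamma_{i_r}(Y)]\big).$$

The quantity $Q(\boldsymbol i)+v(f_{\boldsymbol i})$ is a function of the data. Any $\tilde v$ therefore yields an estimator of $Q$ with the same uniform error. A maximizer $\tilde{\boldsymbol i}$ of that estimator satisfies $Q(\boldsymbol\theta)-Q(\tilde{\boldsymbol i})\le2\operatorname{Err}(\tilde v)$.

Given $\boldsymbol\theta$, Lemma 2 bounds the expected maximal deviation of $Q$ from its conditional mean by $Cd\sqrt N$. Combining this with (14) and Fano's bound,

$$2\,\mathbb E\operatorname{Err}(\tilde v)\ge\tfrac14dN\delta k'p_0(\pi)-Cd\sqrt N=d\sqrt N\big(c\sqrt{k'\Omega\log M}-C\big).$$

For $\Omega_0$ large enough, this is $\gtrsim d\sqrt{Nk'\Omega\log M}\asymp\mathcal E_k$. □

## 6. Proof of Theorem 4

Stein identities for infinitely divisible laws are studied by Averkamp and Houdré (2006). We approximate the operator in such an identity by adding noise and extrapolating, an idea akin to that of Cook and Stefanski (1994). Below, $\|\cdot\|$ is the total variation norm.

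*Proof of Theorem 4.* Let $L=\lceil\log(en/V)\rceil$, and let $\kappa_j$ be the measure that Lemma 5 below provides for $\xi_j$. In (3), replace $D_{K_j}g_j(Y_j)$ by $\int g_j(Y_j+y)\,\kappa_j(dy)$.

The tied indices contribute at most $\sqrt m\,\|\boldsymbol Z-\boldsymbol\mu\|_2$, whose mean is at most $\sqrt V\|\boldsymbol\sigma\|_2$. Lemma 2 gives the same order for the centered supremum of $\sum_j\sigma_j\xi_jg_j(Y_j)$. The bias is

$$\lesssim L^{3/2}e^{-L}\sum_j\sigma_j\le L^{3/2}\sqrt V\|\boldsymbol\sigma\|_2.$$

Finally, write $\int g_j(Y_j+y)\,\kappa_j(dy)=\mathbb E[c_jg_j(Y_j+y_j)\mid\boldsymbol Z]$. Here the $y_j\sim|\kappa_j|/\|\kappa_j\|$ are drawn independently, and $c_j=\pm\|\kappa_j\|$ carries the sign of $\kappa_j$ at $y_j$. Jensen's inequality and Lemma 2 bound the expected centered supremum of the correction by $CL^{3/2}\sqrt V\|\boldsymbol\sigma\|_2$. □

**Lemma 5 (A Bounded Approximate Stein Operator).** *Let $\xi$ be infinitely divisible with mean zero and variance at most 1, and let $L\ge1$ be an integer. There is a signed measure $\kappa$ with $\|\kappa\|\lesssim L^{3/2}$ such that, whenever $|g|\le1$,*

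$$\Big|\mathbb E[\xi g(\xi)]-\mathbb E\int g(\xi+y)\,\kappa(dy)\Big|\lesssim L^{3/2}e^{-L}.$$

*Proof.* By the Lévy–Khintchine formula, $\xi$ is a sum of three independent centered parts: a Gaussian part, a part with only positive jumps, and a part with only negative jumps. It suffices to treat each part alone, since we may condition on the other two and add the resulting measures. The Gaussian part follows from Lemma 1 with $K=2\sqrt L$, after scaling. By reflection, we may therefore assume that the law $P$ of $\xi$ has characteristic function

$$\hat P(\omega)=\exp\int_0^\infty(e^{i\omega y}-1-i\omega y)\,\Pi(dy),\qquad\int_0^\infty y^2\,\Pi(dy)\le1.$$

Let $\Lambda(\omega)=\int_0^\infty(e^{i\omega y}-1)\,y\,\Pi(dy)$. Since $\int\min\{1,y\}\,y\,\Pi(dy)<\infty$, the function $e^{\theta\Lambda}$ is the characteristic function of a probability measure $Q_\theta$ for every $\theta\ge0$.

For $r\ge1$, let $P_r$ be the infinitely divisible $r$-th convolution root of $P$. It has mean zero and variance at most $1/r$. The signed measure $ry\,P_r(dy)$ therefore has norm at most $\sqrt r$, and differentiating $\hat P_r$ shows that its transform is $\Lambda\hat P_r$. Its $r$-fold convolution $\eta_r$ has transform $\Lambda^r\hat P$ and norm at most $r^{r/2}$. With $\eta_0=P$, uniqueness of Fourier transforms gives

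$$Q_\theta*P=\sum_{r\ge0}\frac{\theta^r}{r!}\,\eta_r,$$

where the series converges in total variation.

Consequently, $F(\theta)=\int g\,d(Q_\theta*P)=\sum_rF_r\theta^r$, where $F_1=\mathbb E[\xi g(\xi)]$ and $|F_r|\le(e/\sqrt r)^r$ for $r\ge1$. On $I=[0,\sqrt L/e^2]$, the function $F$ differs from its degree-$L$ Taylor polynomial by at most $\sum_{r>L}e^{-r}\le e^{-L}$.

Markov's polynomial inequality states that $|q'(0)|\le(2L^2/|I|)\max_I|q|$ for every polynomial $q$ of degree at most $L$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\chi$ on $I$ with $\|\chi\|\le2e^2L^{3/2}$ and $\int q\,d\chi=q'(0)$ for all such $q$. Take $\kappa=\int Q_\theta\,\chi(d\theta)$. Then $\|\kappa\|\le\|\chi\|$, and the quantity to be bounded is $|F_1-\int F\,d\chi|\le\|\chi\|e^{-L}$. □

**Remark (Uniform Noise).** Theorem 4 fails for noise that is uniform on $[-1,1]$, even with the single policy $x_j=\mathbb I\{\lfloor Z_j\rfloor\text{ is even}\}$. Draw the $\mu_j$ independently and uniformly, either all from $\{0,2,\dots,2N-2\}$ or all from $\{1,3,\dots,2N-1\}$. The two laws of $\boldsymbol Z$ are within total variation distance $n/(2N)$. Yet $(\boldsymbol Z-\boldsymbol\mu)^\top\boldsymbol x$ has mean $n/4$ in the first case and $-n/4$ in the second, with variance at most $n$. Letting $N\to\infty$ shows that the minimax error is of order $n$.

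## 7. Comparison to Earlier Work

### 7.1. The Policy Class of Gupta and Rusmevichientong (2021)

In the Bayes-inspired class of Gupta and Rusmevichientong (2021), $f(z,\boldsymbol W_j)$ is a positive multiple of $z$, so Assumption 3 holds with $k=1$. GHR (Section 4.1) show that $V=2m+1$ suffices, and they verify their general position condition after restricting to rational shrinkage parameters. In that setting, for $2m+1\le n$, Theorem 3(a) bounds the expected uniform error and the expected regret by

$$O\Big(\sqrt{mn/\nu_{\min}}\;(\log n)^{1/4}\sqrt{\log\log n}\Big).$$

The corresponding bound of GHR is $O\big(m^{1/3}n^{2/3}\sqrt{\log n/\nu_{\min}}\big)$.

### 7.2. Rates of Convergence

With its best step size, Theorem 1 of GHR gives $C(m+V^{1/3}n^{2/3})\sqrt{\log n/\nu_{\min}}\,\log(2/\epsilon)$. Up to constants, the bound (7) is smaller by a factor of at least $(n/V)^{1/6}$. It also replaces the factor $\log(2/\epsilon)$ by a term added to $V$ under the square root. The bound (6) further replaces $\nu_{\min}$ by the optimal dependence on all the precisions. With unit variances, the worst-case error is $o(n)$ exactly when $V=o(n)$, whereas GHR's bound requires $V=o(n/\log^{3/2}n)$.

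For separable threshold rules, the near-$\sqrt n$ rate is due to Chen et al. (2025), who target expected rather than realized performance. Theorem 3 with $k=1$ gives the exact uniform rate for such rules and allows them to be coupled by constraints. For fixed $V$, this rate exceeds their pointwise rate by a necessary factor of $\sqrt{\log\log n}$. A similar price for uniformity is known in the estimation of analytic functions (Golubev, Levit, and Tsybakov, 1996). Theorem 2 shows that for general policies the power of $\log n$ must rise from $1/4$ to $1/2$.

Our lower bounds are worst-case over instances with the stated parameters, and the regret bound concerns procedures that select a member of $\mathcal F$. A particular class or feasible region may admit a smaller error.

## References

Averkamp, R. and C. Houdré (2006). "Stein estimation for infinitely divisible laws". In: *ESAIM: Probability and Statistics* 10. arXiv:math/0412345.

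Boas, R. P. (1937). "The derivative of a trigonometric integral". In: *Journal of the London Mathematical Society* 12, pp. 164–165.

Chen, J., L. Lei, T. Sudijono, L. Sun, and T. Xie (2025). "Compound selection decisions: An almost SURE approach". arXiv:2511.11862, version of June 2026.

Cook, J. R. and L. A. Stefanski (1994). "Simulation-extrapolation estimation in parametric measurement error models". In: *Journal of the American Statistical Association* 89, pp. 1314–1328.

Golubev, Y. K., B. Y. Levit, and A. B. Tsybakov (1996). "Asymptotically efficient estimation of analytic functions in Gaussian noise". In: *Bernoulli* 2.2, pp. 167–181.

Gupta, V., M. Huang, and P. Rusmevichientong (GHR). "Technical note: Simplifying the analysis of the Stein-correction in the small-data, large-scale optimization regime". Manuscript.

Gupta, V. and P. Rusmevichientong (2021). "Small-data, large-scale linear optimization with uncertain objectives". In: *Management Science* 67.1, pp. 220–241.

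Haussler, D. (1995). "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension". In: *Journal of Combinatorial Theory, Series A* 69.2, pp. 217–232.

Kim, A. K. H. (2014). "Minimax bounds for estimation of normal mixtures". In: *Bernoulli* 20.4, pp. 1802–1818.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wainwright, M. J. (2019). *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press.
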